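\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\begin{document}

\title{Minimum Inter-Event Times for Smooth Nonlinear Time-Delay Systems with Lyapunov Bounds of Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the event-triggering rule of Zhang, Gharesifard, and Braverman for nonlinear time-delay systems. Its threshold has a state-dependent part with weight $\sigma$ and a part that decays at rate $b$. A minimum inter-event time was known when the gain $\chi$ and the inverse of the lower bound $\alpha_1$ of an input-to-state stability Lyapunov functional are Lipschitz, which excludes quadratic functionals. We remove both conditions for systems that are $C^1$ near the origin and either are time-invariant or have H\"older continuous derivatives, uniformly in time. If $\alpha_1$ vanishes to order $p$ and the functional dissipates at rate $\mu$, every positive $b<(\mu-\sigma)/p$ gives a minimum inter-event time. For $\sigma>0$ we require mild growth conditions on $\alpha_1$ and $\chi$. For $\sigma=0$ and a periodic linearization, the critical value of $b$ is the decay rate of the linearization. Examples show that for $p\geq1$ the constant $(\mu-\sigma)/p$ cannot be increased, and that without differentiability, or without finite order, there are systems that no sampling sequence with a minimum inter-event time stabilizes.
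\end{abstract}

\section{Introduction}\label{Sec1}

\IEEEPARstart{A}{n} event-triggered controller refreshes its input only when the sampling error has become too large. To run on hardware, its updates must be separated by a positive \emph{minimum inter-event time}. This is more than the absence of \emph{Zeno behavior}, the accumulation of updates in finite time. For delay-free systems with Lipschitz gains, a minimum inter-event time follows from the argument of Tabuada~\cite{T}. With a state delay, the state can pass through zero while its history does not vanish, and the same rule can exhibit Zeno behavior~\cite{ZG}.

One remedy is to enforce a waiting time, through impulses~\cite{ZG} or by testing the rule only at sampling instants~\cite{BP}. Fast sampling is also known to preserve exponential stability of globally Lipschitz delay systems~\cite{PF}. Another remedy is a threshold that decreases with time. It has been used for linear networks, with a rate below that of the continuous loop~\cite{SDJ}, and for delay-free nonlinear systems, with a rate adapted to input-to-state stability (ISS) estimates~\cite{LJ}.

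Zhang, Gharesifard, and Braverman~\cite{ZGB} applied the second idea to general nonlinear delay systems. They start from a functional satisfying $V\geq\alpha_1(\|x\|)$ and $\mathrm D^+V\leq-\mu V+\chi(\|\epsilon\|)$, where $\epsilon$ is the sampling error, and update the input when
\[
\chi(\|\epsilon\|)=\sigma\alpha_1(\|x\|)+\chi\big(ae^{-b(t-t_0)}\big).
\]
Their main result \cite[Th.~2]{ZGB} gives a minimum inter-event time if $a>0$, $b<\mu-\sigma$, and $\alpha_1^{-1}$ and $\chi$ are locally Lipschitz. When $\alpha_1^{-1}$ is not Lipschitz at zero, as for every quadratic functional, they exclude only Zeno behavior \cite[Th.~3]{ZGB}. Their sequel~\cite{Note} proves asymptotic stability and excludes Zeno behavior for all $b>0$, but does not extend the lower bound. Zhang~\cite{Z} points out this gap and obtains a lower bound for linear systems with a different rule; see also~\cite{JZ}. We close the gap for the original rule and nonlinear systems.

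\textit{Statement of Contributions.} We keep the rule and the ISS hypothesis of~\cite{ZGB}.
\begin{itemize}
\item For systems with a linearization at the origin (Assumption~\ref{A3}), Theorem~\ref{Th1} replaces the two Lipschitz conditions by the requirement that $\alpha_1$ vanish to a finite order $p$. If $\sigma>0$, two growth conditions are added, but no relation between $\alpha_1$ and $\chi$ is needed. Every positive $b<(\mu-\sigma)/p$ gives a minimum inter-event time. After a transient, the bound depends neither on the initial function nor on $a$.
\item Theorem~\ref{Th2} gives the same conclusion for merely Lipschitz systems if $\alpha_1(s)\geq c_1s^p$ near zero and either $\chi$ or the upper bound of $V$ is $O(s^p)$. The second case again uses the growth conditions when $\sigma>0$. The lower bound of \cite[Th.~2]{ZGB} is the first case with $p=1$.
\item For $\sigma=0$ and a constant or periodic linearization, Theorem~\ref{Th3} identifies the critical value of $b$.
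\item Example~\ref{Ex2} shows that neither differentiability nor finite order can be dropped from Theorem~\ref{Th1}. In particular, the lower bound can fail under the hypotheses of \cite[Th.~3]{ZGB}. Example~\ref{Ex3} shows that $(\mu-\sigma)/p$ is the best constant for every $p\geq1$.
\end{itemize}
The difficulty is that the Lyapunov estimate alone loses too much. For $\alpha_1(s)=s^4$ and $\chi(s)=s^2$, it bounds the state only by a multiple of $e^{-bt/2}$, however small $b$ is, whereas the argument of~\cite{ZGB} needs $e^{-bt}$. We therefore split the error into two parts. The functional controls the response to the state-dependent part. The linearization, which we show decays at rate at least $\mu/p$, controls the response to the time-dependent part.

Section~\ref{Sec2} collects the assumptions and two estimates for the linearization. Section~\ref{Sec3} contains the rule and the main results. The examples are in Section~\ref{Sec4}, and Section~\ref{Sec5} lists what remains open.

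\section{Preliminaries}\label{Sec2}

We write $\|\cdot\|$ for the Euclidean norm and $\mathcal C_\tau$ for the space of continuous maps $[-\tau,0]\to\mathbb R^n$ with the supremum norm $\|\cdot\|_\tau$. As usual, $x_t(s)=x(t+s)$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero, and $\mathcal K_\infty$ of the unbounded ones. Inputs are piecewise right-continuous.

Consider the plant $\dot x=f(t,x_t,u)$ with a feedback law $k$. Set $F(t,\phi,w)=f(t,\phi,k(\phi(0)+w))$, so that the loop with measurement error $w$ is
\begin{equation}\label{loop}
\dot x(t)=F(t,x_t,w(t)).
\end{equation}

\begin{assumption}\label{A1}
We have $f(t,0,0)=0$ and $k(0)=0$. The map $t\mapsto f(t,x_t,u(t))$ is piecewise right-continuous for every continuous $x$ and every input $u$. The maps $k$ and $f(t,\cdot,\cdot)$ are Lipschitz on bounded sets, uniformly in $t\geq0$.
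\end{assumption}

This is the form in which the Lipschitz conditions on $f$ and $k$ are used in~\cite{ZGB}. We let $L_R$ be a common Lipschitz constant, in each argument, of $f(t,\cdot,k(\cdot))$ and $F(t,\cdot,\cdot)$ for arguments of norm at most $R$.

\begin{assumption}\label{A2}
There are a functional $V$, functions $\alpha_1,\alpha_2\in\mathcal K_\infty$ and $\chi\in\mathcal K$, and $\mu>0$ such that
\[
\alpha_1(\|\phi(0)\|)\leq V(t,\phi)\leq\alpha_2(\|\phi\|_\tau).
\]
For every input $w$ and every solution of~\eqref{loop}, the function $t\mapsto V(t,x_t)$ is continuous, and its upper right derivative satisfies $\mathrm D^+V\leq-\mu V+\chi(\|w(t)\|)$.
\end{assumption}

The ISS hypothesis of~\cite{ZGB} implies Assumption~\ref{A2}; our $\alpha_2$ is their $\alpha_2+\alpha_3$. By integration, for $t\geq s$,
\begin{align}
\alpha_1(\|x(t)\|)\leq{}&e^{-\mu(t-s)}\alpha_2(\|x_s\|_\tau)\nonumber\\
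&+\int_s^te^{-\mu(t-r)}\chi(\|w(r)\|)\,\mathrm dr.\label{iss}
\end{align}
The \emph{order} of $\alpha_1$ is
\[
\operatorname{ord}\alpha_1=\liminf_{s\to0^+}\frac{\ln\alpha_1(s)}{\ln s}.
\]
It is infinite exactly when $\alpha_1$ vanishes faster than every power of $s$. If $\alpha_1^{-1}$ is Lipschitz at zero, it is at most one.

\begin{assumption}\label{A3}
There are bounded linear maps $A(t):\mathcal C_\tau\to\mathbb R^n$ and a nondecreasing function $m$ with $m(0^+)=0$ such that
\[
\|F(t,\phi,w)-F(t,\psi,w)-A(t)(\phi-\psi)\|\leq m(\varrho)\|\phi-\psi\|_\tau
\]
whenever $\|\phi\|_\tau,\|\psi\|_\tau,\|w\|\leq\varrho\leq1$. Moreover, either
\begin{itemize}
\item[(a)] $A$ is constant or periodic in $t$, or
\item[(b)] $m(\varrho)=O(\varrho^\nu)$ for some $\nu>0$.
\end{itemize}
\end{assumption}

Case (a) covers time-invariant $f$ and $k$ that are $C^1$ near the origin. Case (b) covers time-varying systems whose derivatives in the state and input are H\"older continuous near the origin, uniformly in $t$. Piecewise continuous time-varying delays are allowed. No stability of the linearization is assumed.

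Note that $\|A(t)\|\leq L_1$. Let $U(t,s)$ be the evolution operator of $\dot y=A(t)y_t$ on $\mathcal C_\tau$, and let $N(T)=\sup_{s\geq0}\|U(s+T,s)\|$. Since $N$ is submultiplicative and $N(T)\leq e^{L_1T}$, the \emph{decay rate}
\[
\omega=-\lim_{T\to\infty}T^{-1}\ln N(T)\in(-\infty,\infty]
\]
exists, and $N(T)\geq e^{-\omega T}$ for all $T>0$. For constant $A$, $-\omega$ is the largest real part of a characteristic root~\cite{HL}.

The next two lemmas are versions of classical arguments for stability and instability by linearization; compare~\cite{HL} and \cite[Sec.~5.1]{H}.

\begin{lemma}\label{Lup}
Let Assumptions~\ref{A1} and~\ref{A3} hold. For every real $\beta<\omega$ there are $C\geq1$ and $\delta>0$ with the following property. If $y_s\in\mathcal C_\tau$, $y$ is absolutely continuous on $[s,t]$, and
\[
\|\dot y(r)-A(r)y_r\|\leq\delta\|y_r\|_\tau+g(r)
\]
almost everywhere with $g\geq0$ integrable, then
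\[
\|y_t\|_\tau\leq Ce^{-\beta(t-s)}\|y_s\|_\tau+C\int_s^te^{-\beta(t-r)}g(r)\,\mathrm dr.
\]
\end{lemma}

\begin{proof}
Take $\beta'\in(\beta,\omega)$, so that $N(T)=O(e^{-\beta'T})$. Put $h(r)=\dot y(r)-A(r)y_r$ and cut $h$ into pieces supported on unit intervals. Bound the segment generated by each piece using Gronwall's inequality, and propagate it by $U$. This gives a constant $C\geq1$ such that
\[
\|y_t\|_\tau\leq Ce^{-\beta'(t-s)}\|y_s\|_\tau+C\int_s^te^{-\beta'(t-r)}\|h(r)\|\,\mathrm dr.
\]
Set $\delta=(\beta'-\beta)/C$ and apply Gronwall's inequality to $e^{\beta't}\|y_t\|_\tau$.
\end{proof}

\begin{lemma}\label{Llow}
Let Assumptions~\ref{A1} and~\ref{A3}(a) hold, and let $\beta>\max\{\omega,0\}$. There are $\psi\in\mathcal C_\tau$ with $\|\psi\|_\tau=1$, $H>0$, and $\varrho,\kappa\in(0,1]$ with the following property. If $d>0$ and a solution of~\eqref{loop} satisfies $x_0=d\psi$ and
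\[
\|x_t\|_\tau\leq\varrho,\qquad\|w(t)\|\leq\kappa de^{-\beta t}\qquad(t\geq0),
\]
then $e^{\beta jH}\|x_{jH}\|_\tau\to\infty$ as the integer $j\to\infty$.
\end{lemma}

\begin{proof}
Let $P\geq\tau$ be a period of $A$. The operator $M=U(P,0)$ is compact by the Arzel\`a--Ascoli theorem. By periodicity and Gelfand's formula, its spectral radius is $e^{-\omega P}>e^{-\beta P}$. Let $\Pi$ be the real spectral projection belonging to the eigenvalues of maximal modulus. The spectral radius of $M$ on $\ker\Pi$ is strictly smaller. Hence, for a large integer $l$ and $H=lP$, there is $\gamma\geq4e^{-\beta H}$ such that
\begin{align*}
\|M^l\phi\|_\tau&\geq\gamma\|\phi\|_\tau&&(\phi\in\operatorname{ran}\Pi),\\
\|M^l\phi\|_\tau&\leq\gamma\|\phi\|_\tau/4&&(\phi\in\ker\Pi).
\end{align*}
Choose a unit vector $\psi\in\operatorname{ran}\Pi$. We have $\|\dot x-A(t)x_t\|\leq m(\varrho)\|x_t\|_\tau+L_1\|w\|$. By Gronwall's inequality,
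\begin{equation}\label{step}
\|x_{(j+1)H}-M^lx_{jH}\|_\tau\leq C\big(m(\varrho)\|x_{jH}\|_\tau+\kappa de^{-\beta jH}\big),
\end{equation}
where $C$ depends only on $H$ and $L_1$.

Put $u_j=\|\Pi x_{jH}\|_\tau$ and $v_j=\|(I-\Pi)x_{jH}\|_\tau$. We claim that $v_j\leq u_j$ and $u_j\geq2^jde^{-\beta jH}$. This holds for $j=0$. If it holds for $j$, the right side of~\eqref{step} is at most $C(2m(\varrho)+\kappa)u_j$. Fix $\varrho$ and $\kappa$ so small that
\[
C(1+\|\Pi\|)(2m(\varrho)+\kappa)\leq\gamma/4.
\]
Then $u_{j+1}\geq3\gamma u_j/4$ and $v_{j+1}\leq\gamma u_j/2$. This proves the claim, and the lemma follows.
\end{proof}

\section{Event-Triggered Control Algorithm}\label{Sec3}

The sampled system is
\begin{equation}\label{sys}
\dot x(t)=f(t,x_t,k(x(t_i))),\quad t\in[t_i,t_{i+1}),\qquad x_{t_0}=\varphi.
\end{equation}
It is~\eqref{loop} with $w$ equal to $\epsilon(t)=x(t_i)-x(t)$. Throughout, $0\leq\sigma<\mu$ and $a,b>0$, and we write
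\[
\theta(t)=ae^{-b(t-t_0)}.
\]
The event times are those of~\cite{ZGB}:
\begin{equation}\label{rule}
t_{i+1}=\inf\{t\geq t_i:\chi(\|\epsilon\|)=\sigma\alpha_1(\|x\|)+\chi(\theta)\},
\end{equation}
with $\inf\emptyset=\infty$. Consequently,
\begin{equation}\label{thr}
\chi(\|\epsilon(t)\|)\leq\sigma\alpha_1(\|x(t)\|)+\chi(\theta(t)).
\end{equation}

We say that a statement holds for \emph{late} $t$ if, for all $a,R>0$, there is $S$ such that it holds whenever $t_0\geq0$, $\|\varphi\|_\tau\leq R$, and $t\geq t_0+S$.

\begin{definition}[Uniform Dwell Time]\label{Ddwell}
For given $\sigma$ and $b$, rule~\eqref{rule} has a uniform dwell time if the following hold.
\begin{itemize}
\item[1)] For all $a,R>0$ there are $K_R,T_R>0$ such that $t_0\geq0$ and $\|\varphi\|_\tau\leq R$ imply
\[
t_{i+1}-t_i\geq T_R,\qquad\|x_t\|_\tau\leq K_R\theta(t)
\]
for all event times $t_i$ and all $t\geq t_0$.
\item[2)] There is $T_\infty>0$, independent of $a$, $t_0$, and $\varphi$, such that $t_{i+1}-t_i\geq T_\infty$ for late $t_i$.
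\end{itemize}
\end{definition}

Part 1) of the next lemma is essentially contained in~\cite{ZGB,Note}. We include the proof because we impose no regularity on $\alpha_1$ or $\chi$.

\begin{lemma}\label{Lbasic}
Let Assumptions~\ref{A1} and~\ref{A2} hold.
\begin{itemize}
\item[1)] System~\eqref{sys}--\eqref{rule} has global solutions, has no Zeno behavior, and is uniformly globally asymptotically stable. For every $\varrho>0$, we have $\|x_t\|_\tau,\|\epsilon(t)\|\leq\varrho$ for late $t$.
\item[2)] If there is $K$, independent of $a$, $t_0$, and $\varphi$, such that $\|x_t\|_\tau\leq K\theta(t)$ for late $t$, then the rule has a uniform dwell time.
\end{itemize}
\end{lemma}

\begin{proof}
Put $c=\mu-\sigma$. By~\eqref{thr}, $\mathrm D^+V\leq-cV+\chi(\theta)$. Hence, for $t\geq s\geq t_0$,
\begin{align}
\alpha_1(\|x(t)\|)\leq{}&e^{-c(t-s)}\alpha_2(\|x_s\|_\tau)\nonumber\\
&+\int_s^te^{-c(t-r)}\chi(\theta(r))\,\mathrm dr.\label{decay}
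\end{align}
Take $s=t_0$ and $\|\varphi\|_\tau\leq R$. The right side is bounded by a function of $t-t_0$ that is bounded and tends to zero. In particular, $\|x_t\|_\tau\leq R'$ for some $R'=R'(R,a)$.

At an event, $\|x(t_{i+1})-x(t_i)\|\geq\theta(t_{i+1})$. Between events, $\|\dot x\|\leq L_{R'}(\|x_t\|_\tau+\|x(t_i)\|)$. Therefore
\begin{equation}\label{gap}
\theta(t_{i+1})\leq2L_{R'}(t_{i+1}-t_i)\max_{t_i\leq t\leq t_{i+1}}\|x_t\|_\tau.
\end{equation}
Thus events cannot accumulate, and solutions are global. Uniform convergence of $x$ follows from~\eqref{decay}, and that of $\epsilon$ from~\eqref{thr}. Gronwall's inequality gives $\|x_t\|_\tau\leq\|\varphi\|_\tau e^{2L_{R'}(t-t_0)}$. Together with uniform convergence, this gives uniform stability.

For 2), suppose that $\|x_t\|_\tau\leq K\theta(t)$ for $t\geq t_0+S$. Then $\|x_t\|_\tau\leq K_R\theta(t)$ for all $t\geq t_0$, with $K_R=\max\{K,R'e^{bS}/a\}$. By~\eqref{gap}, each inter-event time $T$ satisfies
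\[
Te^{bT}\geq\frac{1}{2L_{R'}K_R}.
\]
For late $t_i$, the same holds with $L_1$ and $K$ in place of $L_{R'}$ and $K_R$.
\end{proof}

Assumption~\ref{A2} does not give an overshoot proportional to the initial data, because $\alpha_1^{-1}\circ\alpha_2$ may have infinite slope at zero. It nevertheless controls the linearization.

\begin{lemma}\label{Lrate}
Let Assumptions~\ref{A1}--\ref{A3} hold. If $0<p<\infty$ and $\operatorname{ord}\alpha_1\leq p$, then $\omega\geq\mu/p$.
\end{lemma}

\begin{proof}
Suppose not, and choose $\lambda$ with $\max\{\omega,0\}<\lambda<\mu/p$. There are $s_j\to0^+$ with $\alpha_1(s_j)\geq s_j^{\mu/\lambda}$. Define $T_j\to\infty$ by $\alpha_2(1)e^{-\mu(T_j-\tau)}=s_j^{\mu/\lambda}$. Then $s_j=C_*e^{-\lambda T_j}$ for a constant $C_*$. By~\eqref{iss}, for large $j$, every solution with $w=0$ and $\|x_s\|_\tau\leq1$ satisfies
\begin{equation}\label{fast}
\|x_{s+T}\|_\tau\leq C_*e^{-\lambda T_j}\qquad(T\geq T_j,\ s\geq0).
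\end{equation}
Also by~\eqref{iss}, such a solution remains in any prescribed ball around zero if $\|x_s\|_\tau$ is small enough, uniformly in $s$.

In case (a), apply Lemma~\ref{Llow} with $\beta=\lambda$, $w=0$, and small $d$. Each interval $[T_j,T_j+H)$ contains a multiple $T$ of $H$, and~\eqref{fast} gives $e^{\lambda T}\|x_T\|_\tau\leq C_*e^{\lambda H}$. This is a contradiction.

In case (b), put $\omega_\pm=\max\{\pm\omega,0\}$. Choose $\gamma>0$ with $\omega_++\gamma<\lambda$, and then $\eta>0$ with $\eta<\nu(\gamma-\eta)$. Let $C,\delta$ be given by Lemma~\ref{Lup} for $\beta=\omega-\eta$. For $T=T_j$, choose $s$ and a unit vector $\psi$ such that
\[
\|U(s+T,s)\psi\|_\tau\geq\tfrac12e^{-\omega T}.
\]
Let $x$ solve~\eqref{loop} with $w=0$ and $x_s=d\psi$, where $d=e^{-(\omega_-+\gamma)T}$. For large $j$, it stays in a ball on which $m\leq\delta$. Lemma~\ref{Lup} then gives, on $[s,s+T]$,
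\[
\|x_t\|_\tau\leq Cde^{-(\omega-\eta)(t-s)}\leq Ce^{-(\gamma-\eta)T}=:\varrho_T.
\]
Apply Lemma~\ref{Lup} again, to the difference between $x$ and the linear solution with the same initial function, with $g(t)=m(\varrho_T)\|x_t\|_\tau$. We obtain
\[
\|x_{s+T}-dU(s+T,s)\psi\|_\tau\leq C^2Te^{\eta T}m(\varrho_T)\,de^{-\omega T}.
\]
By the choice of $\eta$, $Te^{\eta T}m(\varrho_T)\to0$. Thus, for large $j$,
\[
\|x_{s+T}\|_\tau\geq\tfrac14de^{-\omega T}=\tfrac14e^{-(\omega_++\gamma)T},
\]
which contradicts~\eqref{fast}.
\end{proof}

When $\sigma>0$, the shapes of $\alpha_1$ and $\chi$ enter the rule, and we use the growth conditions
\begin{align}
\limsup_{s\to0^+}\frac{\alpha_1(\lambda s)}{\alpha_1(s)}&\leq\lambda^p&&\text{for every }\lambda>1,\label{G1}\\
\liminf_{s\to0^+}\frac{\chi(\lambda_0s)}{\chi(s)}&>1&&\text{for some }\lambda_0>1.\label{G2}
\end{align}
Condition~\eqref{G1} holds if $\alpha_1(s)/s^p$ has a finite positive limit at zero or is nonincreasing near zero. Condition~\eqref{G2} holds if $\chi$ is convex, or is comparable near zero to any positive power of $s$. We can now state the main result.

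\begin{theorem}\label{Th1}
Let Assumptions~\ref{A1}--\ref{A3} hold, and let $0<p<\infty$. Suppose that either
\begin{itemize}
\item[1)] $\sigma=0$ and $\operatorname{ord}\alpha_1\leq p$, or
\item[2)] $0<\sigma<\mu$ and \eqref{G1}, \eqref{G2} hold.
\end{itemize}
If
\begin{equation}\label{range}
0<b<\frac{\mu-\sigma}{p},
\end{equation}
then system~\eqref{sys}--\eqref{rule} is uniformly globally asymptotically stable for every $a>0$, and the rule has a uniform dwell time.
\end{theorem}

\begin{proof}
By Lemma~\ref{Lbasic}, it suffices to prove $\|x_t\|_\tau\leq K\theta(t)$ for late $t$. All constants below are independent of $a$, $t_0$, and $\varphi$. We begin with case 2).

\emph{Step 1: Splitting the error.} By~\eqref{range}, we can choose $\beta>b$, $p'>p$, $\sigma'>\sigma$, and $\lambda>1$ such that $p'\beta<\mu$ and
\[
\gamma:=\frac{\lambda^{2p'}\sigma'}{\mu-p'\beta}<1.
\]
By~\eqref{G1}, there is $s_0\in(0,1]$ such that $\alpha_1(\lambda s)\leq\lambda^{p'}\alpha_1(s)$ for $s\leq s_0$. Iteration and monotonicity give the bound
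\begin{equation}\label{potter}
\alpha_1(s')\leq(\lambda s'/s)^{p'}\alpha_1(s)\qquad(0<s\leq s'\leq s_0),
\end{equation}
familiar from regular variation as a Potter bound. Iterating~\eqref{G2}, we find $\Lambda\geq1$ such that $\chi(s)\leq(1-\sigma/\sigma')\chi(\Lambda s)$ for all small $s$.

Let $\epsilon_2(t)$ be the radial projection of $\epsilon(t)$ onto the ball of radius $\Lambda\theta(t)$, and put $\epsilon_1=\epsilon-\epsilon_2$. Both are piecewise right-continuous, and $\|\epsilon_1\|\leq\|\epsilon\|$. If $t$ is late and $\epsilon_1(t)\neq0$, then $\|\epsilon\|>\Lambda\theta$, so $\chi(\theta)\leq(1-\sigma/\sigma')\chi(\|\epsilon\|)$. Inserting this in~\eqref{thr} shows that, for late $t$,
\begin{equation}\label{split}
\chi(\|\epsilon_1\|)\leq\sigma'\alpha_1(\|x\|),\qquad\|\epsilon_2\|\leq\Lambda\theta.
\end{equation}

\emph{Step 2: An auxiliary solution.} Taking $s'=s_0$ in~\eqref{potter} gives $\operatorname{ord}\alpha_1\leq p'$. Hence $\omega\geq\mu/p'>\beta$ by Lemma~\ref{Lrate}. Let $C,\delta$ be given by Lemma~\ref{Lup} for this $\beta$, and fix $\varrho\in(0,1]$ with $m(\varrho)\leq\delta$.

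Fix a late time $s$, so that~\eqref{split} holds and $\|x_t\|_\tau,\|\epsilon(t)\|\leq\varrho$ for all $t\geq s$. Regard $\epsilon_1$ as a given input, and let $z$ solve
\[
\dot z=F(t,z_t,\epsilon_1(t)),\qquad z_s=0.
\]
By~\eqref{iss} and~\eqref{split},
\begin{equation}\label{zest}
\alpha_1(\|z(t)\|)\leq\sigma'\int_s^te^{-\mu(t-r)}\alpha_1(\|x(r)\|)\,\mathrm dr.
\end{equation}
Since $\sigma'<\mu$, the solution $z$ is global and $\|z_t\|_\tau\leq\varrho$.

The difference $y=x-z$ satisfies
\begin{align*}
\dot y={}&[F(t,x_t,\epsilon_1)-F(t,z_t,\epsilon_1)]\\
&+[F(t,x_t,\epsilon)-F(t,x_t,\epsilon_1)].
\end{align*}
Therefore $\|\dot y-A(t)y_t\|\leq\delta\|y_t\|_\tau+L_1\Lambda\theta(t)$. By Lemma~\ref{Lup},
\begin{equation}\label{yest}
\|y(t)\|\leq C_1E(t),\qquad E(t):=\|x_s\|_\tau e^{-\beta(t-s)}+\theta(t),
\end{equation}
where $C_1=C\max\{1,L_1\Lambda/(\beta-b)\}$.

\emph{Step 3: Closing the estimate.} Put $C_0=\lambda C_1/(\lambda-1)>1$, and take $s$ late enough that $C_0E(s)\leq s_0$. We claim that
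\begin{equation}\label{claim}
\|x(t)\|<C_0E(t)\qquad(t\geq s).
\end{equation}
This holds at $t=s$. Suppose that $t>s$ is the first time of equality, and put $\zeta=C_0E(t)/\lambda>0$. By~\eqref{yest},
\[
\|z(t)\|\geq(C_0-C_1)E(t)\geq\zeta.
\]
For $r\in[s,t]$ we have $E(t)\leq E(r)\leq e^{\beta(t-r)}E(t)$. So~\eqref{potter} gives
\[
\alpha_1(\|x(r)\|)\leq\alpha_1(C_0E(r))\leq\lambda^{2p'}e^{p'\beta(t-r)}\alpha_1(\zeta).
\]
Substituting in~\eqref{zest} yields $\alpha_1(\zeta)\leq\gamma\alpha_1(\zeta)$, a contradiction. This proves~\eqref{claim}.

We may take $s=t_0+S$ with $S$ depending only on $a$ and $R$. Since $\|x_s\|_\tau\leq1$ and $\beta>b$, we have $E(t)\leq2\theta(t)$ for late $t$. Thus $K=2C_0e^{b\tau}$ suffices.

In case 1), $\|\epsilon\|\leq\theta$, and $b<\omega$ by Lemma~\ref{Lrate}. Choose $\beta\in(b,\omega)$ and take $\Lambda=1$, $\epsilon_1=0$, and $z=0$. Then~\eqref{yest} holds with $y=x$, and $K=2C_1e^{b\tau}$ suffices.
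\end{proof}

\begin{remark}
The linearization is used only in the proof. The rule and the range~\eqref{range} are read off from the functional, and the controller stores no past states beyond the held sample. The value of $T_\infty$, however, depends on the constant $C$ of Lemma~\ref{Lup}, for which we give no explicit bound.
\end{remark}

Differentiability can be dispensed with if $\chi$ or $\alpha_2$ vanishes as fast as $\alpha_1$.

\begin{theorem}\label{Th2}
Let Assumptions~\ref{A1} and~\ref{A2} hold, let $0\leq\sigma<\mu$, and let $\alpha_1(s)\geq c_1s^p$ near zero, where $c_1,p>0$. Suppose that, for some $c_2>0$, either
\begin{itemize}
\item[1)] $\chi(s)\leq c_2s^p$ near zero, or
\item[2)] $\alpha_2(s)\leq c_2s^p$ near zero, and \eqref{G1}, \eqref{G2} hold if $\sigma>0$.
\end{itemize}
Then the conclusions of Theorem~\ref{Th1} hold for every $b$ satisfying~\eqref{range}.
\end{theorem}

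\begin{proof}
Case 1) is the argument of~\cite{ZGB} with a different exponent. For late $s$ and $t\geq s$, inequality~\eqref{decay} gives
\[
c_1\|x(t)\|^p\leq e^{-(\mu-\sigma)(t-s)}\alpha_2(1)+\frac{c_2\theta(t)^p}{\mu-\sigma-pb}.
\]
The first term on the right is at most $\theta(t)^p$ for late $t$, and Lemma~\ref{Lbasic} applies.

In case 2) with $\sigma>0$, keep Step~1 of the previous proof, which does not use Assumption~\ref{A3}. If $\sigma=0$, take $\epsilon_1=0$, $\Lambda=1$, $\lambda=2$, $s_0=1$, $\sigma'=\gamma=0$, and any $\beta\in(b,\mu/p)$. Choose $C_0\geq\lambda/(\lambda-1)$ and then $H\geq\tau$ such that
\[
\frac{c_2}{c_1}\Big(\frac{\lambda}{C_0}\Big)^p<1-\gamma,\qquad C_0e^{\beta\tau}e^{-(\beta-b)H}\leq\frac12.
\]
For late $s$, let $z$ solve $\dot z=F(t,z_t,\epsilon_1)$, now with $z_s=x_s$. By~\eqref{iss}, estimate~\eqref{zest} holds with the additional term $c_2e^{-\mu(t-s)}\|x_s\|_\tau^p$ on the right. In particular, $\|z_t\|_\tau\leq1$ for $t\geq s$. On $[s,s+H]$, Gronwall's inequality gives
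\[
\|x(t)-z(t)\|\leq E(t):=\big(\|x_s\|_\tau+C_H\theta(s)\big)e^{-\beta(t-s)},
\]
where $C_H=L_1\Lambda He^{(L_1+\beta)H}$.

Repeat Step~3 on $[s,s+H]$ with this $E$ and with $C_1=1$. Since $\mu>p\beta$, the additional term at a first time of equality is at most
\[
c_2E(t)^p=c_2(\lambda\zeta/C_0)^p<(1-\gamma)\alpha_1(\zeta).
\]
We again reach a contradiction, so $\|x(t)\|<C_0E(t)$ on $[s,s+H]$. By the choice of $H$, the ratio $Q(s)=\|x_s\|_\tau/\theta(s)$ satisfies
\[
Q(s+H)\leq\tfrac12\big(Q(s)+C_H\big)
\]
for all late $s$. On each interval $[t_0,t_0+S]$, $Q$ is bounded in terms of $a$, $R$, and $S$. Hence $Q(t)\leq2C_H$ for late $t$, and Lemma~\ref{Lbasic} applies.
\end{proof}

Local Lipschitz continuity of $\alpha_1^{-1}$ and $\chi$ implies case 1) with $p=1$. For a quadratic functional with a quadratic gain, case 1) gives the range $b<(\mu-\sigma)/2$.

For the purely time-dependent rule, the critical value of $b$ can be found for each individual system, whatever the order of $\alpha_1$.

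\begin{theorem}\label{Th3}
Let Assumptions~\ref{A1}, \ref{A2}, and~\ref{A3}(a) hold, and let $\sigma=0$ and $b>0$.
\begin{itemize}
\item[1)] If $b<\omega$, the rule has a uniform dwell time.
\item[2)] If $b>\omega$, there are $\varphi$ and $a_0>0$ such that, for every $a\in(0,a_0]$, the solution with $x_0=\varphi$ has infinitely many events and $\inf_i(t_{i+1}-t_i)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
The last paragraph of the proof of Theorem~\ref{Th1} uses only $b<\omega$, so it proves 1).

For 2), apply Lemma~\ref{Llow} with $\beta=b$. Choose $d\leq\varrho$ and $a_0\leq\kappa d$ with $\alpha_2(d)+\chi(a_0)/\mu\leq\alpha_1(\varrho)$, and put $\varphi=d\psi$. By~\eqref{iss}, the solution stays in the ball of radius $\varrho$. Hence $\|x_t\|_\tau/\theta(t)$ is unbounded.

Suppose that all inter-event times are at least $T>0$. Consecutive samples differ in norm by $\|x(t_{j+1})-x(t_j)\|=\theta(t_{j+1})$, and $x(t)\to0$. If there is a last sample, it equals zero, because $\epsilon(t)\to0$ as well. In either case, for $t\in[t_i,t_{i+1})$,
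\[
\|x(t)\|\leq\theta(t)+\sum_{j>i}\theta(t_j)\leq\Big(1+\frac{1}{1-e^{-bT}}\Big)\theta(t).
\]
This is a contradiction.
\end{proof}

\section{Illustrative Examples}\label{Sec4}

The first example applies the results to a functional whose bounds have different orders. The other two show the limits of Theorems~\ref{Th1} and~\ref{Th2}.

\begin{example}\label{Ex1}
For any $\tau>0$, consider
\begin{align*}
\dot x_1&=x_1+\cos(t^2)\,x_2(t-\tau)^2+u,\\
\dot x_2&=-2x_2+x_2\sin x_1,
\end{align*}
with $k(x)=-3x_1$.
\end{example}

Along~\eqref{loop}, Young's inequality gives
\[
\tfrac{\mathrm d}{\mathrm dt}x_1^2\leq-2x_1^2+x_2(t-\tau)^4+9\|w\|^2,\qquad\tfrac{\mathrm d}{\mathrm dt}x_2^4\leq-4x_2^4.
\]
Hence
\[
V=\phi_1(0)^2+\tfrac12e^{2\tau}\phi_2(0)^4+\int_{-\tau}^0e^{2(s+\tau)}\phi_2(s)^4\,\mathrm ds
\]
satisfies Assumption~\ref{A2} with $\mu=2$, $\chi(s)=9s^2$, and $\alpha_1(s)=\min\{s^2/2,s^4/8\}$. For this functional, \cite{ZGB,Note} give no lower bound on the inter-event times, and Theorem~\ref{Th2} does not apply either. Assumption~\ref{A3} holds with $A\phi=-2\phi(0)$. Theorem~\ref{Th1} gives a uniform dwell time for all $0\leq\sigma<2$ and $0<b<(2-\sigma)/4$. For $\sigma=0$, Theorem~\ref{Th3} shows that the critical value is $b=2$.

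\begin{example}\label{Ex2}
Let $\mu>0$. In each case below, there is a globally Lipschitz feedback $k$ for the planar system $\dot x=u$ such that Assumptions~\ref{A1} and~\ref{A2} hold and $\chi$ is convex. Yet no solution with $x(t_0)\neq0$ converges to zero under any sampling sequence with $\inf_i(t_{i+1}-t_i)>0$.
\begin{itemize}
\item[1)] Given $1\leq q<r<p$, we have $\alpha_1(s)=s^p$, $\alpha_2(s)=s^r$, and $\chi(s)=O(s^q)$ near zero.
\item[2)] Given $\alpha\in\mathcal K_\infty$ of infinite order, we have $\alpha_1=\alpha$ near zero, and $k$ is $C^1$.
\end{itemize}
\end{example}

The mechanism is that rotation dominates dissipation, as in the discussion of dwell times in \cite[App.~B]{PM}. In case 2), take $q=1$ and $r=2$. Let $\Phi:\mathbb R\to[r,\infty)$ be an unbounded $C^1$ function with $|\Phi'|\leq1$ and $\Phi=r$ on $(-\infty,0]$. Let $J$ be the rotation by $\pi/2$, and define
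\begin{gather*}
h(s)=\frac{2\mu}{\Phi(-\ln s)},\qquad k(x)=Jx-h(\|x\|)x,\\
W(s)=\exp\Big(-\int_0^{-\ln s}\Phi(y)\,\mathrm dy\Big),\qquad V=W(\|x\|),
\end{gather*}
with $k(0)=0$ and $W(0)=0$. Since $h$ and $sh'(s)=2\mu\Phi'/\Phi^2$ are bounded, $k$ has a global Lipschitz constant $\ell$. We have $W(s)\leq s^r$, with equality for $s\geq1$, and $W'=\Phi W/s$. With $s=\|x\|>0$,
\[
\nabla V\cdot k(x+w)\leq-2\mu W+W\,\frac{\ell\Phi\|w\|}{s}.
\]
Use $\xi\leq\mu+\mu^{1-j}\xi^j$ for $\xi=\ell\Phi\|w\|/s$, with $j=q$ if $s\leq1$ and $j=r$ if $s>1$. For $s\leq1$, the factor $W(\Phi/s)^q\leq s^{r-q}(r-\ln s)^q$ is bounded. For $s>1$, we have $W(\Phi/s)^r=r^r$. Thus the dissipation inequality holds with $\chi(s)=C(s^q+s^r)$ for some $C$.

Now let $\Delta_i=t_{i+1}-t_i\geq T>0$ and $h_i=h(\|x(t_i)\|)$. Then
\[
\|x(t_{i+1})\|^2=\|x(t_i)\|^2\big((1-h_i\Delta_i)^2+\Delta_i^2\big).
\]
The last factor is always at least $1/(1+h_i^2)\geq\Theta^{-2}$, where $\Theta=(1+4\mu^2)^{1/2}$. It is at least one if $h_i\leq T/2$. Since $\Phi$ is unbounded and $|\Phi'|\leq1$, there is $s_*\in(0,\|x(t_0)\|)$ with $h\leq T/2$ on $[s_*/\Theta,s_*]$. The norms of the samples can neither jump over this interval nor decrease inside it. Hence $\|x(t_i)\|\geq s_*/\Theta$ for all $i$. If there is a last sample, the input is a nonzero constant afterwards, and $x$ diverges.

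It remains to choose $\Phi$. In case 1), let $\Phi-r$ consist of bumps of unbounded height, placed so far apart that $\int_0^y\Phi\leq py$ for all $y\geq0$. Then $W(s)\geq\min\{s^p,s^r\}=:\alpha_1(s)$.

In case 2), the function $G(y)=-\ln\alpha(e^{-y})$ satisfies $G(y)/y\to\infty$. Choose $\Phi$ nondecreasing and tending to infinity so slowly that $\Phi(y)\leq G(y)/y$ for large $y$. Then $W\geq\alpha$ near zero, and we take $\alpha_1=\min\{\alpha,W\}$. Since $h(s)$ and $sh'(s)$ tend to zero with $s$, the feedback is $C^1$, with $Dk(0)=J$.

By Lemma~\ref{Lbasic}, rule~\eqref{rule} makes these systems converge. So its inter-event times have infimum zero for all admissible $\sigma,a,b$ and every $x(t_0)\neq0$. Case 1) shows that Assumption~\ref{A3} cannot be dropped from Theorem~\ref{Th1}, and that the exponent in the upper bounds of Theorem~\ref{Th2} cannot be lowered when $p>1$. With $p=2$, it satisfies all hypotheses of \cite[Th.~3]{ZGB}.

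Case 2) and Theorem~\ref{Th1} together characterize the admissible lower bounds. A function $\alpha\in\mathcal K_\infty$ has finite order if and only if every time-invariant $C^1$ system satisfying Assumptions~\ref{A1} and~\ref{A2}, with $\alpha_1=\alpha$ near zero, has a uniform dwell time for some $\sigma$ and $b$.

\begin{example}\label{Ex3}
Let $p\geq1$, $0\leq\sigma<\mu$, $a>0$, and $b>b_*:=(\mu-\sigma)/p$. There is a scalar linear system that satisfies Assumptions~\ref{A1}--\ref{A3}, with $\alpha_1(s)=s^p$ and with $\alpha_2$ and $\chi$ multiples of $s^p$, and that has a solution whose inter-event times have infimum zero.
\end{example}

For $\sigma=0$, take $\dot x=-b_*x$, $V=|x|^p$, and $\chi(s)=s^p$. Then apply Theorem~\ref{Th3} and rescale the solution to match the given $a$.

For $\sigma>0$, let $t_0=0$, $\tau=1$, and $k(x)=-\sigma x$, and consider
\begin{equation}\label{lin}
\dot x(t)=-(b_*+g(t))x(t)+d(t)x(t-1)+u(t).
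\end{equation}
Here $g$ and $d$ are bounded and piecewise right-continuous, and
\begin{equation}\label{gd}
g(t)\geq e^{b_*+\sigma}|d(t+1)|\qquad(t\geq0).
\end{equation}
By~\eqref{gd}, the functional
\[
Z=|\phi(0)|+\int_{-1}^0e^{(b_*+\sigma)(s+1)}|d(t+s+1)\phi(s)|\,\mathrm ds
\]
satisfies $\mathrm D^+Z\leq-(b_*+\sigma)Z+\sigma|w|$. Since $pZ^{p-1}|w|\leq(p-1)Z^p+|w|^p$, the functional $V=Z^p$ satisfies Assumption~\ref{A2} with $\chi(s)=\sigma s^p$. Events occur when $|\epsilon|^p=|x|^p+\theta^p$. We first prescribe a trajectory and then choose $g$ and $d$.

\emph{The trajectory.} Fix $\beta\in(b_*,b)$, and put $D=b+2+b_*+3\sigma$ and $G=e^{b_*+\sigma}D$. Choose $P\geq2$ with $\beta+G/P<b$ and $e^{bP}>3$. Then choose $K\geq a$ with $3\sigma e^{bP}a/K\leq\beta-b_*$. Let $I_j=[jP,jP+1)$ for $j\geq0$, with midpoint $s_j$.

Let $X$ be continuous, with $X=K$ on $[-1,0]$. For $t\geq0$, let $\dot X=-(\beta+G)X$ on the intervals $[jP-1,jP)$, $j\geq1$, and $\dot X=-\beta X$ elsewhere. Then $X(t)\geq Ke^{-(\beta+G/P)t}$ for $t\geq0$. So $\theta/X\leq a/K$ and $\theta/X\to0$. Set $x=K$ on $[-1,0]$ and, for $t\geq0$,
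\[
x(t)=\max\Big\{\theta(t),\ X(t)\min\big\{1,\,2\min_j|t-s_j|\big\}\Big\}.
\]
Thus $x=X$ outside the $I_j$, and $x(s_j)=\theta(s_j)$.

Apply rule~\eqref{rule} to this function, and let $\xi(t)$ be the held sample. Events do not accumulate, because $x$ is locally Lipschitz and $\theta>0$. We have $x\geq\theta$ and $\xi>0$. The inequality $|\xi-x|\leq x+\theta$ gives $\xi\leq3x$ at all times. At an event, $|\xi(t^-)-x(t)|>x(t)$, which forces $\xi(t^-)>2x(t)$. So each event divides $\xi$ by a factor in $(2,3]$. In particular, $\xi$ is nonincreasing, and
\begin{equation}\label{xi}
\xi(s_j)\leq3\theta(s_j),\qquad\xi(t^-)\leq3e^{bP}\theta(t)\quad(t>s_0).
\end{equation}

\emph{The coefficients.} Using right derivatives, define
\begin{align*}
g&=0,&d&=\frac{\dot x+b_*x+\sigma\xi}{x(t-1)}&&\text{on each }I_j,\\
d&=0,&g&=-\frac{\dot x}{x}-b_*-\frac{\sigma\xi}{x}&&\text{elsewhere}.
\end{align*}
Then $x$ is the event-triggered solution of~\eqref{lin}. On $I_j$, we have $|\dot x|\leq(b+2)X$, $x\leq X$, $\xi\leq3X$, and $x(t-1)=X(t-1)\geq X(t)$. Hence $|d|\leq D$. Outside the $I_j$, \eqref{xi} and the choice of $K$ give $\sigma\xi/x\leq\beta-b_*$. Hence $0\leq g\leq\beta+G$ everywhere, and $g\geq G$ on $[jP-1,jP)$ for $j\geq1$. This proves~\eqref{gd}.

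\emph{The inter-event times.} By~\eqref{xi}, an event at $t>s_0$ requires $x(t)<\frac32e^{bP}\theta(t)$. Since $\theta/X\to0$, the distance from the event times to the set $\{s_j\}$ tends to zero. If the inter-event times were bounded below, there would eventually be at most one event near each $s_j$. Then $\xi(s_j)\geq c'3^{-j}$ for some $c'>0$. This contradicts $\xi(s_j)\leq3ae^{-bPj}$, because $e^{bP}>3$.

\section{Conclusions}\label{Sec5}

For delay systems satisfying Assumption~\ref{A3}, the Lipschitz conditions on $\alpha_1^{-1}$ and $\chi$ in~\cite{ZGB} can be replaced by finiteness of the order of $\alpha_1$, together with \eqref{G1} and~\eqref{G2} when $\sigma>0$. Finite order cannot be weakened, and differentiability cannot be dropped. For $p\geq1$, the constant $(\mu-\sigma)/p$ cannot be increased; with $p=1$, this shows that the constant $\mu-\sigma$ of~\cite{ZGB} is optimal in its own class.

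We have not decided the boundary cases $b=(\mu-\sigma)/p$ and $b=\omega$. We also do not know whether the H\"older condition is necessary for aperiodic linearizations, or how far \eqref{G1} and~\eqref{G2} can be relaxed. Delays in the transmission of the samples were not considered.

\end{document}
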